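\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Doubly Robust Twisted Particle Filters for Non-linear State-space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ala-Luhtala, Whiteley, Heine and Pich\'e \cite{ala} proved that a twisted particle filter returns the exact marginal likelihood when its twisting functions are built from the exact likelihoods of the future data. When these functions have error $\varepsilon$ per step, existing twisted filters with $n$ particles and $t$ steps can have relative variance of order $t\varepsilon^2/n$. We construct a twisted filter that also uses an approximate forward filter, with error $\delta$, and in which the two errors multiply. Its estimate is positive and unbiased under every unbiased resampling scheme. It is exact if either approximation is exact, and its error obeys an almost sure bound that is bilinear in the two errors. For small $\varepsilon$ and multinomial resampling, under drift conditions that allow non-compact state spaces and unbounded weights, the relative variance is at most $(1+C\delta^2\varepsilon^2/n)^{t+1}-1$, at expected cost $\mathcal O(nt)$. A lower bound shows that no unbiased algorithm with the same inputs has a better worst-case order. For weakly nonlinear Gaussian models, the variance is of fourth order in the nonlinearity instead of second. The method requires, at each step, one distribution on the state space to be sampled and normalized.
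\end{abstract}

\begin{IEEEkeywords}
Twisted particle filter, marginal likelihood, double robustness, coupling, particle MCMC.
\end{IEEEkeywords}

\section{Introduction}

Inference for the parameters of a state-space model depends on the marginal likelihood of the data, which is seldom available in closed form. Particle Markov chain Monte Carlo (PMCMC) \cite{pmcmc} replaces it by a nonnegative unbiased estimate and still samples the correct posterior. The chain mixes poorly when this estimate is noisy. The cost of PMCMC is therefore governed by the number of particles needed to keep the relative variance of the estimate bounded.

Twisting reduces this number by using approximations of the backward functions $p(y_{k:t}\,|\,x_k)$. It was introduced by Whiteley and Lee \cite{wl}. Ala-Luhtala \emph{et al.} \cite{ala} extended it to general resampling schemes. They proved that the estimate is unbiased \cite[Theorem 1]{ala}, and that it equals the marginal likelihood when the backward functions are exact \cite[Theorem 2]{ala}. The same two properties hold for the $\psi$-auxiliary particle filter of Guarniero, Johansen and Lee \cite{gjl}, in which every particle is twisted. Later work has shown how to fit twisting functions \cite{gjl,heng,luwang}, how to obtain them from deterministic approximations \cite{lhv}, and how to localize them in space \cite{ning}.

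In practice the backward functions are approximate, and what matters is how fast the variance grows with their error. Under strong mixing, \cite[Proposition 5]{wl} bounds the variance growth rate by a multiple of this error divided by $n-1$. The asymptotic variance in \cite[Proposition 3]{gjl} is a sum of chi-square divergences, and so is quadratic in the error. Related complexity bounds for sampling appear in \cite{zhulu}. The quadratic order cannot be improved by a finer analysis of these algorithms, as we show in Section \ref{sec:lower}.

A method that approximates the backward functions, such as a Kalman smoother for a linearized model, usually approximates the forward filter as well. The aim of this paper is to use that second approximation to go below the quadratic order, while keeping the estimate positive and unbiased. The contributions are the following.

\subsubsection{Algorithms} We replace the weighting step of a twisted filter by an \emph{exchange step}. Each particle is paired with a companion path, simulated backwards until it merges with the history of the particle. The pair receives a single weight, in which the first-order errors cancel.

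\subsubsection{Theory} Theorem \ref{thm:unbiased} proves lack of bias for every unbiased resampling scheme. Theorem \ref{thm:robust} strengthens \cite[Theorem 2]{ala} in two ways, without any stability assumption. The estimate is exact whenever the forward approximation is exact up to some time and the backward approximation is exact afterwards. Otherwise, its error is bounded almost surely by a bilinear form in the two errors. Theorem \ref{thm:variance} shows, under drift conditions, that $\mathcal O(1+t\delta^2\varepsilon^2)$ particles give bounded relative variance, where $\delta$ and $\varepsilon$ are the forward and backward errors. The earlier filters can require order $t\varepsilon^2$ particles even when $\delta=0$.

\subsubsection{Gaussian models} Proposition \ref{prop:gauss} verifies the conditions for nonlinear Gaussian models within distance $\chi$ of a stable linear model. Kalman approximations then give relative variance $\mathcal O(t\chi^4/n)$ for $n\ge t\chi^4$.

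\subsubsection{Optimality} Theorem \ref{thm:lower} shows that the order $t\delta^2\varepsilon^2/n$ is the best possible in the worst case, among all unbiased algorithms with the same inputs and budget.

Section \ref{sec:problem} sets out the problem and Section \ref{sec:pf} recalls twisted particle filtering. Section \ref{sec:dr} contains the new algorithm and Theorems \ref{thm:unbiased}--\ref{thm:variance}. Section \ref{sec:gauss} treats Gaussian models, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

Consider the model
\begin{equation}
X_0\sim\mu_0,\qquad X_k\sim f_k(\cdot\,|\,X_{k-1}),\qquad Y_k\sim g_k(\cdot\,|\,X_k),
\end{equation}
where the states lie in a Polish space $\X$ with a $\sigma$-finite reference measure $dx$. The data $y_{0:t}$ and the static parameters are fixed, and we write $g_k(x)$ for $g_k(y_k\,|\,x)$. All densities are assumed strictly positive and finite. We want a positive unbiased estimate of
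\begin{equation}
Z:=p(y_{0:t})=\int\mu_0(x_0)g_0(x_0)\prod_{k=1}^t f_k(x_k\,|\,x_{k-1})g_k(x_k)\,dx_{0:t}<\infty .
\end{equation}

Two approximations are given.
\begin{itemize}
\item The \emph{backward approximation} consists of functions $\phi_k:\X\to(0,\infty)$, $0\le k\le t$, which approximate $p(y_{k:t}\,|\,x_k)$ up to scale.
\item The \emph{forward approximation} consists of probability densities $\alpha_k(x_k)$, $0\le k\le t$, and $L_k(x_{k-1}\,|\,x_k)$, $1\le k\le t$. They approximate $p(x_k\,|\,y_{0:k-1})$ and $p(x_{k-1}\,|\,x_k,y_{0:k-1})$, and both are by-products of the prediction step of a Gaussian filter.
\end{itemize}
The normalizing integrals in \eqref{eq:beta} and \eqref{eq:nu} below are assumed finite.

\section{Twisted particle filtering}\label{sec:pf}

\subsection{Twisted transitions}

Put $\beta_t:=1$ and
\begin{equation}\label{eq:beta}
\beta_{-1}:=\int\mu_0(z)\phi_0(z)\,dz,\qquad
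\beta_{k-1}(x):=\int f_k(z\,|\,x)\phi_k(z)\,dz,\quad 1\le k\le t .
\end{equation}
The twisted initial law, the twisted transitions and the \emph{backward residuals} are
\begin{equation}\label{eq:P}
P_0(dz):=\frac{\mu_0(z)\phi_0(z)\,dz}{\beta_{-1}},\qquad
P_k(x,dz):=\frac{f_k(z\,|\,x)\phi_k(z)\,dz}{\beta_{k-1}(x)},\qquad
b_k:=\frac{g_k\beta_k}{\phi_k}.
\end{equation}
The filter of \cite{ala}, with proposals $q_k$ and twisting functions $\psi_k=f_k\phi_k/q_k$, moves one particle per step according to $P_k$. The filter of \cite{gjl} moves all particles according to $P_k$ and weights them by $b_k$. Both return $Z$ exactly when $\phi_k(x_k)=p(y_{k:t}\,|\,x_k)$ for all $k$, that is, when every $b_k$ equals one.

\subsection{Resampling}

A resampling scheme takes positive weights $W^1,\dots,W^n$ and returns random indices $I^1,\dots,I^n\in\{1,\dots,n\}$. As in \cite{ala}, we ask only that it be unbiased.

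\begin{assumption}\label{ass:resampling}
Given all previously generated variables, the expected number of $i$ with $I^i=j$ is $nW^j/\sum_l W^l$.
\end{assumption}

This holds for multinomial, residual, stratified and systematic resampling \cite{douc}.

\section{Doubly robust twisted particle filters}\label{sec:dr}

Define the \emph{forward residuals}
\begin{equation}\label{eq:a}
a_0(x_0):=\frac{\mu_0(x_0)}{\alpha_0(x_0)},\qquad
a_k(x_{k-1},x_k):=\frac{\alpha_{k-1}(x_{k-1})\,g_{k-1}(x_{k-1})\,f_k(x_k\,|\,x_{k-1})}{\alpha_k(x_k)\,L_k(x_{k-1}\,|\,x_k)} .
\end{equation}
They are constant when the forward approximation is exact. For a path $x=x_{0:k}$, let $a_j(x)$ denote $a_j$ evaluated at the appropriate coordinates, and let $A_k(x):=\prod_{j=0}^k a_j(x)$. We also need a probability distribution $\nu_k$ on $\X$ and a number $\lambda_k$, given by
\begin{equation}\label{eq:nu}
\nu_k(dx)\propto\alpha_k(x)g_k(x)\beta_k(x)\,dx,\qquad
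\lambda_k:=\frac{\int\alpha_k(x)g_k(x)\beta_k(x)\,dx}{\int\alpha_k(x)\phi_k(x)\,dx}.
\end{equation}

The idea is as follows. Take as reference the law on paths with density proportional to $\alpha_k(x_k)\phi_k(x_k)\prod_{j=1}^kL_j(x_{j-1}\,|\,x_j)$. Before weighting, a twisted particle $x$ represents the density $A=A_k(x)$ relative to this reference. After weighting it should represent $Ab$, where $b=b_k(x_k)$. Draw a companion $x'$ from the reference tilted by $b_k$, and write $A',b'$ for its values. The unordered pair $\{x,x'\}$ has density proportional to $Ab'+A'b$. A pair consisting of one path from the target and one from the reference would have density proportional to $Ab+A'b'$. The importance weight of the pair is thus proportional to
\begin{equation}\label{eq:w}
w=\frac{Ab+A'b'}{Ab'+A'b}=1+\frac{(A-A')(b-b')}{Ab'+A'b},
\end{equation}
in which the two errors appear only through their product.

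If $x'$ were independent of $x$, it would cost $\mathcal O(k)$ to generate, and $A'/A$ would accumulate all past errors. We therefore couple the paths so that they merge after a few backward steps. Algorithm \ref{alg:exchange} does this and then returns one member of the pair. The complete filter is Algorithm \ref{alg:filter}, in which each particle $\xi_k^i$ is a path in $\X^{k+1}$.

\begin{remark}
Several ingredients have precedents. The deterministic number $Z_\star$ in Algorithm \ref{alg:filter} is a likelihood approximation of the type used in expectation propagation, where the vanishing of the first-order correction is known \cite{opw}. Errors of product form are the defining feature of doubly robust estimators, for example in policy evaluation \cite{ku}. Leading error terms of importance samplers have been removed by additive control variates \cite{kls}, which do not preserve positivity, and by reflection about a mode in the small-noise limit \cite{glm}. The weight \eqref{eq:w} is related to unbiased ratio estimation \cite{lahiri}, to multiple importance sampling \cite{vg} and to the change of measure in \cite{wl}. Recent states of a particle are redrawn in block sampling \cite{dbs}, and backward simulations are coupled in \cite{lsv}. The use of a non-maximal coupling to control the cost of rejection sampling follows \cite{gl}.
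\end{remark}

\begin{algorithm}[t]
\caption{Exchange step at time $k$, with input $x=x_{0:k}$}\label{alg:exchange}
\begin{algorithmic}[1]
\State Sample $x'_k\sim\nu_k$ and set $\tau=k+1$
\For{$j=k,k-1,\dots,1$}
\State Let $o_j(z)=\frac12\min\{L_j(z\,|\,x_j),L_j(z\,|\,x'_j)\}$
\State With probability $o_j(x_{j-1})/L_j(x_{j-1}\,|\,x_j)$, set $x'_{0:j-1}=x_{0:j-1}$ and $\tau=k-j+1$, and leave the loop
\State Otherwise sample $x'_{j-1}$ from the density proportional to $L_j(\cdot\,|\,x'_j)-o_j$
\EndFor
\State Set $r=\dfrac{b_k(x_k)}{b_k(x'_k)}$, \quad $\varrho=\displaystyle\prod_{j=k-\tau+1}^k\frac{a_j(x')}{a_j(x)}$, \quad $w=\dfrac{r+\varrho}{1+r\varrho}$
\State Set $\check x=x$ with probability $\min\{1,r/w\}$, and $\check x=x'$ otherwise
\State Return $(w,\check x)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Doubly robust twisted particle filter}\label{alg:filter}
\begin{algorithmic}[1]
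\State Sample $\xi_0^1,\dots,\xi_0^n$ independently from $P_0$
\For{$0\le k\le t$}
\State Independently for each $i$, apply Algorithm \ref{alg:exchange} to $\xi_k^i$, obtaining $(W_k^i,\check\xi_k^i)$
\If{$k<t$}
\State Draw $I_k^1,\dots,I_k^n$ by resampling with weights $W_k^1,\dots,W_k^n$
\State Independently for each $i$, form $\xi_{k+1}^i$ by extending $\check\xi_k^{I_k^i}$ with one step of $P_{k+1}$
\EndIf
\EndFor
\State Return $\widehat Z=Z_\star\prod_{k=0}^t\big(\frac1n\sum_{i=1}^nW_k^i\big)$, where $Z_\star=\beta_{-1}\prod_{k=0}^t\lambda_k$
\end{algorithmic}
\end{algorithm}

The first theorem shows that Algorithm \ref{alg:filter} may be used within PMCMC. It is proved in Appendix \ref{app:unbiased}.

\begin{theorem}\label{thm:unbiased}
Under Assumption \ref{ass:resampling}, for every $n\ge1$ and every measurable $\varphi\ge0$,
\begin{equation}
\E\left[\widehat Z\,\frac{\sum_iW_t^i\varphi(\check\xi_t^i)}{\sum_iW_t^i}\right]=\int\varphi(x_{0:t})\,p(x_{0:t},y_{0:t})\,dx_{0:t}.
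\end{equation}
In particular, the positive estimate $\widehat Z$ satisfies $\E[\widehat Z]=Z$.
\end{theorem}

The second theorem, proved in Appendix \ref{app:robust}, is the double robustness property. We write $\osc F=\sup F-\inf F$ and use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:robust}
Let $\delta_k=\osc\log a_k$ and $\varepsilon_k=\osc\log b_k$. Under Assumption \ref{ass:resampling}, for every $n\ge1$,
\begin{equation}\label{eq:as}
\big|\log\widehat Z-\log Z\big|\le\sum_{0\le j\le k\le t}\delta_j\varepsilon_k\qquad\text{almost surely}.
\end{equation}
In particular, $\widehat Z=Z$ almost surely if, for some $s\in\{-1,\dots,t\}$, the functions $a_0,\dots,a_s$ and $b_{s+1},\dots,b_t$ are constant.
\end{theorem}

The case $s=-1$ is the zero-variance property of \cite[Theorem 2]{ala} and \cite[Proposition 2]{gjl}, and it holds for any forward approximation. The case $s=t$ gives zero variance for arbitrary twisting functions, including ones that use no future observations.

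\subsection{Variance over long time horizons}

The bound \eqref{eq:as} requires bounded residuals and does not improve with $n$. Both limitations disappear under the following stability condition.

\begin{assumption}\label{ass:stable}
There are measurable functions $\ell_k:\X\to[1,\infty)$, constants $\kappa\in(0,1)$ and $B<\infty$, and a function $\varpi:[1,\infty)\to(0,1)$ such that the following hold for all $k$.
\begin{enumerate}
\item[(i)] $P_0(e^{\ell_0})\le B$, $\nu_k(e^{\ell_k})\le B$, and for every $x$,
\[
\int P_k(x,dz)\,e^{\ell_k(z)}\le Be^{\kappa\ell_{k-1}(x)},\qquad
\int L_k(z\,|\,x)\,e^{\ell_{k-1}(z)}\,dz\le Be^{\kappa\ell_k(x)} .
\]
\item[(ii)] If $\ell_{k-1}(z),\ell_{k-1}(z')\le R$, then the total variation distance between $P_k(z,\cdot)$ and $P_k(z',\cdot)$ is at most $1-\varpi(R)$. If $\ell_{k-1}(z),\ell_k(x),\ell_k(x')\le R$, then $L_k(z\,|\,x')\ge\varpi(R)L_k(z\,|\,x)$.
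\end{enumerate}
\end{assumption}

These are multiplicative drift and local mixing conditions, of the kind used for standard particle filters in \cite{wkj}. Strongly mixing kernels satisfy them with $\ell_k\equiv1$. The errors of the approximations may grow in proportion to $\ell_k$.

\begin{assumption}\label{ass:accuracy}
There are $\varepsilon\ge0$, $\delta\in[0,\infty]$ and positive numbers $\bar a_k,\bar b_k$ such that, with $\ell_{-1}:=0$,
\[
\big|\log(b_k(x_k)/\bar b_k)\big|\le\varepsilon\,\ell_k(x_k),\qquad
\big|\log(a_k(x)/\bar a_k)\big|\le\delta\,\{\ell_{k-1}(x_{k-1})+\ell_k(x_k)\}
\]
for all $k$ and all paths $x$.
\end{assumption}

The algorithm does not use any of the constants in these assumptions. Our main quantitative result is proved in Appendix \ref{app:variance}.

\begin{theorem}\label{thm:variance}
There are $\varepsilon_\star>0$ and $C<\infty$, depending only on $(\kappa,B,\varpi)$, with the following property. Suppose that Assumptions \ref{ass:stable} and \ref{ass:accuracy} hold with $\varepsilon\le\varepsilon_\star$, and that resampling is multinomial. Then for all $n\ge1$ and $t\ge0$,
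\begin{equation}\label{eq:main}
\Var\big(\widehat Z/Z\big)\le\Big(1+\frac{C\eta^2}{n}\Big)^{t+1}-1,\qquad \eta:=\varepsilon\min\{\delta,1\}.
\end{equation}
Moreover, $\E[\tau]\le C$ for each call of Algorithm \ref{alg:exchange} made by Algorithm \ref{alg:filter}.
\end{theorem}

For $n\ge(t+1)\eta^2$, the right side of \eqref{eq:main} is $\mathcal O((t+1)\eta^2/n)$. An inaccurate forward approximation that satisfies Assumption \ref{ass:stable} thus leaves the usual order $t\varepsilon^2/n$ intact, and an accurate one multiplies it by $\delta^2$.

\subsection{Complexity}\label{sec:complexity}

If paths are stored as linked lists, sharing a history takes constant time. Line 5 of Algorithm \ref{alg:exchange} can be implemented by proposing $z\sim L_j(\cdot\,|\,x'_j)$ and accepting with probability $1-o_j(z)/L_j(z\,|\,x'_j)\ge1/2$. Under the conditions of Theorem \ref{thm:variance}, the expected number of draws and function evaluations is therefore $\mathcal O(n)$ per time step.

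In addition to the operations used in \cite{ala}, we must evaluate $\alpha_k$ and $L_k$, sample from $L_k$ and $\nu_k$, and compute $\lambda_k$. Both $\nu_k$ and $\lambda_k$ involve a single copy of $\X$ and are shared by all particles. The numbers $\lambda_k$ enter only on the last line of Algorithm \ref{alg:filter}. They may be replaced by positive unbiased estimates that are independent of each other and of the particles. If these have relative variances $v_k$, then $\widehat Z$ remains unbiased and $\E[(\widehat Z/Z)^2]$ is multiplied by exactly $\prod_k(1+v_k)$.

\section{Doubly robust filters for Gaussian state-space models}\label{sec:gauss}

Following \cite[Section V]{ala}, let $\X=\mathbb R^{d_x}$, let $\mu_0$ be Gaussian, and let
\begin{equation}
f_{k+1}(\cdot\,|\,x)=\mathcal N(\cdot\,|\,c_k(x),\mathbf Q_k),\qquad g_k(\cdot\,|\,x)=\mathcal N(\cdot\,|\,h_k(x),\mathbf R_k).
\end{equation}
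Replacing $c_k$ and $h_k$ by affine maps $\bar c_k$ and $\bar h_k$ gives a linear model, whose densities we mark with a bar. We take
\begin{equation}\label{eq:kalman}
\phi_k(x_k)=\bar p(y_{k:t}\,|\,x_k),\qquad
\alpha_k(x_k)=\bar p(x_k\,|\,y_{0:k-1}),\qquad
L_k(x_{k-1}\,|\,x_k)=\bar p(x_{k-1}\,|\,x_k,y_{0:k-1}).
\end{equation}
Kalman recursions give all of these in $\mathcal O(t)$ time. The kernels $P_k$ are Gaussian, and $a_k$ and $b_k$ are explicit. Let $m_k$ and $\boldsymbol\Sigma_k$ be the mean and covariance of $\bar p(x_k\,|\,y_{0:t})$, and put
\[
e_k:=|y_k-\bar h_k(m_k)|+|m_{k+1}-\bar c_k(m_k)| .
\]
Here and below, terms involving $c_t$ or $\bar c_t$ are omitted.

\begin{proposition}\label{prop:gauss}
Suppose that, for some $\Lambda\ge1$ and all $k$, the linear parts of $\bar c_k$ and $\bar h_k$ have norm at most $\Lambda$, and the eigenvalues of $\mathbf Q_k$, $\mathbf R_k$, $\boldsymbol\Sigma_k$ and the covariance of $\bar p(x_{k-1},x_k\,|\,y_{0:t})$ lie in $[1/\Lambda,\Lambda]$. Suppose also that
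\begin{equation}\label{eq:chi}
|c_k(x)-\bar c_k(x)|+|h_k(x)-\bar h_k(x)|\le\chi\,\frac{1+|x-m_k|}{1+e_k}\qquad\text{for all }x\text{ and }k.
\end{equation}
There are $\chi_\star>0$ and $C<\infty$, depending only on $\Lambda$ and $d_x$, such that for $\chi\le\chi_\star$, Algorithm \ref{alg:filter} with multinomial resampling satisfies
\begin{equation}
\Var\big(\widehat Z/Z\big)\le(1+C\chi^4/n)^{t+1}-1 .
\end{equation}
Each $\nu_k$ can be sampled by rejection using at most $C$ Gaussian proposals on average.
\end{proposition}

The proof is in Appendix \ref{app:gauss}. In this setting $\lambda_k=\int b_k(x)\mathcal N(x\,|\,m_k,\boldsymbol\Sigma_k)\,dx$, with a square-integrable integrand. If the dynamics are linear and $\bar c_k=c_k$, the integral involves only the coordinates on which $h_k$ and $\bar h_k$ depend.

In general, one can map this integral to the unit cube and estimate it by stratified sampling on a regular grid of $\lfloor n^{1/d_x}\rfloor^{d_x}$ cells. Since the cell averages converge in $L^2$, this gives $v_k=o(1/n)$, although convergence is slow in high dimension. By Section \ref{sec:complexity}, for each fixed $t$ the bound $\limsup_{n\to\infty}n\Var(\widehat Z/Z)\le C(t+1)\chi^4$ is then obtained from point evaluations of $c_k$ and $h_k$ alone.

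\section{Optimality and comparison with earlier filters}\label{sec:lower}

Fix $\delta,\varepsilon\in[0,\infty)$ and put $\tilde\delta=\tanh(\delta/2)$ and $\tilde\varepsilon=\tanh(\varepsilon/2)$. Let $\X=\{1,\dots,m\}\times\{-1,1\}$, with the uniform probability as reference measure. For an array of signs $\omega=(\omega_{k,i})$, $0\le k\le t$, $1\le i\le m$, define
\begin{equation}\label{eq:family}
f_k((i,s)\,|\,x)=1+\tilde\delta s\,\omega_{k,i},\qquad g_k(i,s)=1+\tilde\varepsilon s,\qquad
\phi_k=\alpha_k=1,\qquad L_k(z\,|\,x)=g_{k-1}(z),
\end{equation}
where $f_0$ stands for $\mu_0$. Then $b_k=g_k$ and $a_k=f_k$, so Assumption \ref{ass:accuracy} holds with the given $\delta$ and $\varepsilon$. Assumption \ref{ass:stable} holds with $\ell_k\equiv1$, $B=e$ and $\kappa=\varpi=1/2$.

A \emph{call} is one evaluation of, or one draw from, any of the objects in \eqref{eq:beta}--\eqref{eq:nu} and \eqref{eq:family}. An algorithm may be randomized and adaptive, and it learns about $\omega$ only through calls.

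\begin{theorem}\label{thm:lower}
For every $t\ge0$, $N>0$, $\delta$ and $\varepsilon$, the following holds for all large enough $m$. If, for every $\omega$, an algorithm makes at most $N$ calls on average and returns an unbiased estimate $\widetilde Z$ of $Z$, then
\begin{equation}
\max_\omega\Var\big(\widetilde Z/Z\big)\ge\frac{(t+1)^2\tilde\delta^2\tilde\varepsilon^2}{2N}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:lower}. For $\varepsilon\le1$ we have $\tilde\delta\tilde\varepsilon\ge\eta/5$. With $N$ of order $n(t+1)$, the lower bound is of order $(t+1)\eta^2/n$, which matches Theorem \ref{thm:variance} whenever $n\ge(t+1)\eta^2$. Taking $\delta=1$ shows that accuracy of the twisting functions alone cannot guarantee a variance of smaller order than $t\varepsilon^2/n$, whatever the algorithm.

The earlier filters do not benefit from small $\delta$. With $\phi_k=1$ and proposals $f_k$, those of \cite{ala,wl,gjl} all reduce to the bootstrap filter. If $\sum_i\omega_{k,i}=0$ for each $k$, its relative variance in \eqref{eq:family} is exactly
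\[
(1+\tilde\varepsilon^2/n)^{t+1}-1
\]
for every $\delta$ and every resampling scheme, because the particles at different times are independent. At $\delta=0$, Algorithm \ref{alg:filter} with the same $\phi_k$ has variance zero.

The same gap occurs under the conditions of Proposition \ref{prop:gauss}. Take independent standard normal scalar states, $\mathbf R_k=1$, $y_k=1$, $h_k(x)=(\chi/2)\cos x$ and $\bar c_k=\bar h_k=0$. The functions $\phi_k$ in \eqref{eq:kalman} are constant, and the earlier filters have relative variance $(1+v/n)^{t+1}-1$ with $v=\chi^2\Var(\cos X_0)/4+\mathcal O(\chi^3)$.

\section{Conclusion}\label{sec:conclusion}

Exact backward functions are not necessary for a zero-variance particle filter. With the exchange step, forward and backward approximations compensate for each other, and the resulting variance has the optimal worst-case order $t\delta^2\varepsilon^2/n$.

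Theorems \ref{thm:unbiased} and \ref{thm:robust} cover every unbiased resampling scheme, whereas Theorem \ref{thm:variance} is proved only for multinomial resampling and small $\varepsilon$. Our functions $\phi_k$ depend only on the current state. This includes the optimal choice, but not the particle-dependent linearizations of \cite{ala}. Condition \eqref{eq:chi} is global, and we do not claim that it holds in the tracking examples of that paper. We have not run numerical experiments, and the gain in a given application will depend on the cost of handling $\nu_k$ and $\lambda_k$.

\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:unbiased}}\label{app:unbiased}

Let $\E_x$ and $\mathbb P_x$ refer to Algorithm \ref{alg:exchange} with input $x=x_{0:k}$. Define operators on functions of paths by
\[
K\varphi(x):=\E_x[w\,\varphi(\check x)],\qquad P\varphi(x):=\int P_{k+1}(x_k,dz)\,\varphi(x,z).
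\]
Their time index is determined by the length of $x$. Let $\gamma_k(dx_{0:k}):=p(x_{0:k},y_{0:k-1})\phi_k(x_k)\,dx_{0:k}$. From \eqref{eq:P},
\begin{equation}\label{eq:gamma}
\gamma_0=\beta_{-1}P_0,\qquad \gamma_{k+1}(\varphi)=\gamma_k(b_kP\varphi),\qquad \gamma_t(b_t\varphi)=\int\varphi\,p(x_{0:t},y_{0:t})\,dx_{0:t}.
\end{equation}
The paths $x$ and $x'$ agree up to time $k-\tau$. Hence $\varrho=A_k(x')/A_k(x)$, and line 7 of Algorithm \ref{alg:exchange} computes \eqref{eq:w}. Also,
\begin{equation}\label{eq:between}
w=\frac{1}{1+r\varrho}\,r+\frac{r\varrho}{1+r\varrho}\,\frac1r,
\end{equation}
so $w$ lies between $r$ and $1/r$.

\begin{lemma}\label{lem:exchange}
For every measurable $\varphi\ge0$, $\lambda_k\gamma_k(K\varphi)=\gamma_k(b_k\varphi)$.
\end{lemma}

\begin{proof}
The product defining $A_k$ telescopes, so $\gamma_k=A_k\bar\gamma_k$, where
\[
\bar\gamma_k(dx):=\alpha_k(x_k)\phi_k(x_k)\prod_{j=1}^kL_j(x_{j-1}\,|\,x_j)\,dx_{0:k}.
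\]
Define a measure $\mathsf S(dx,dx')$ by taking $x$ from $\bar\gamma_k$, drawing $x'_k$ independently from the probability density proportional to $\alpha_k\phi_k$, and running lines 2--6 of Algorithm \ref{alg:exchange}.

We claim that $\mathsf S$ is symmetric. The marginal of $(x_k,x'_k)$ is symmetric. Now reveal both paths backwards. If they have not merged by time $j$, they merge at $x_{j-1}=x'_{j-1}=z$ with density $o_j(z)$. Otherwise they move to $(z,z')$ with density
\[
\frac{\{L_j(z\,|\,x_j)-o_j(z)\}\{L_j(z'\,|\,x'_j)-o_j(z')\}}{1-\int o_j}.
\]
After merging they follow a common chain with kernels $L_j$. Each of these rules is unchanged when the two paths are swapped, which proves the claim.

By \eqref{eq:nu}, $\lambda_k\gamma_k(dx)\mathbb P_x(dx')=Ab'\,\mathsf S(dx,dx')$, in the notation of \eqref{eq:w}. Swapping the paths leaves $w$ unchanged and replaces $r$ by $1/r$. Therefore
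\begin{align*}
\lambda_k\gamma_k(K\varphi)&=\int Ab'\big[\min\{w,r\}\varphi(x)+(w-r)^+\varphi(x')\big]\,d\mathsf S\\
&=\int\big[Ab'\min\{w,r\}+A'b\,(w-1/r)^+\big]\varphi(x)\,d\mathsf S .
\end{align*}
If $r\ge1$, then by \eqref{eq:between} the last bracket is $w(Ab'+A'b)-A'b'=Ab$. If $r<1$, it is $Ab'r=Ab$. Since the first marginal of $\mathsf S$ is $\bar\gamma_k$, the integral equals $\gamma_k(b_k\varphi)$.
\end{proof}

Put $\widehat Z_{k-1}:=\beta_{-1}\prod_{j<k}\big(\frac{\lambda_j}{n}\sum_iW_j^i\big)$. We show by induction that $\E[\widehat Z_{k-1}\frac1n\sum_i\varphi(\xi_k^i)]=\gamma_k(\varphi)$ for all $\varphi\ge0$. This holds for $k=0$ by \eqref{eq:gamma}. If it holds at $k$, Lemma \ref{lem:exchange} gives
\begin{equation}\label{eq:ind}
\E\left[\widehat Z_k\frac{\sum_iW_k^i\varphi(\check\xi_k^i)}{\sum_iW_k^i}\right]
=\lambda_k\E\Big[\widehat Z_{k-1}\frac1n\sum_iK\varphi(\xi_k^i)\Big]=\gamma_k(b_k\varphi).
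\end{equation}
By Assumption \ref{ass:resampling}, $\E[\widehat Z_k\frac1n\sum_i\varphi(\xi_{k+1}^i)]$ equals the left side of \eqref{eq:ind} with $P\varphi$ in place of $\varphi$. By \eqref{eq:gamma} this is $\gamma_{k+1}(\varphi)$. The theorem is \eqref{eq:ind} at $k=t$. \qed

\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

With $u=\log\varrho$ and $v=\log r$,
\[
\log w=\log\cosh\frac{v-u}{2}-\log\cosh\frac{v+u}{2}.
\]
This function vanishes when $u=0$ or $v=0$. Its mixed partial derivative has absolute value
$\frac14\{\cosh^{-2}\frac{v-u}2+\cosh^{-2}\frac{v+u}2\}\le\frac12$. Integrating twice gives
\begin{equation}\label{eq:product}
|\log w|\le\tfrac12\,|\log\varrho|\,|\log r| .
\end{equation}
At time $k$ we have $|\log r|\le\varepsilon_k$ and $|\log\varrho|\le\sum_{j\le k}\delta_j$. Let $T$ be the right side of \eqref{eq:as}. Then $e^{-T/2}\le\widehat Z/Z_\star\le e^{T/2}$. Taking expectations and using Theorem \ref{thm:unbiased}, the same bounds hold for $Z/Z_\star$. This proves \eqref{eq:as}. Under the last condition of the theorem, each pair $j\le k$ has $j\le s$ or $k>s$, so $T=0$. \qed

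\section{Proof of Theorem \ref{thm:variance}}\label{app:variance}

We first show that $KP$ is a small perturbation of $P$ in a weighted norm on functions of paths. This implies that the expected product of future weights depends on the current path only through a term of order $\eta$. A martingale decomposition then gives the variance bound.

Throughout, $C$ denotes a constant that depends only on $(\kappa,B,\varpi)$ and may change between occurrences. We decrease $\varepsilon_\star$ finitely many times. Note that $\eta\le\varepsilon$. It is convenient to add a time $t+1$, with $\ell_{t+1}\equiv1$ and $P_{t+1}(x,\cdot)$ a fixed point mass. Since $B\ge e$, this kernel also satisfies Assumption \ref{ass:stable}.

For paths $x,x'\in\X^{k+1}$ we abbreviate $\ell_j=\ell_j(x_j)$ and $\ell'_j=\ell_j(x'_j)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\int P_{k+1}(x_k,dz)\,e^{u\ell_{k+1}(z)}\le B^ue^{u\kappa\ell_k},\qquad 0<u\le1 .
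\end{equation}
The density sampled on line 5 of Algorithm \ref{alg:exchange} is at most $2L_j(\cdot\,|\,x'_j)$, so it satisfies the analogous bound with $2B$ in place of $B$.

\subsection{A Lyapunov function on paths}

Let $J=(1+\kappa)/(1-\kappa)$, so that $(J+1)\kappa=J-1$, and let $R_0=(J+1)\log B$. For $x\in\X^{k+1}$ define
\[
M(x):=\max_{0\le j\le k+1}\sum_{i=j}^k(\ell_i-R_0)\ge0,\qquad D(x):=M(x)+J\ell_k .
\]

\begin{lemma}\label{lem:drift}
For each $0<u\le1/(J+1)$ there are $\sigma_u<1$ and $C_u<\infty$, depending only on $(u,\kappa,B)$, such that
\[
Pe^{uD}\le e^{-u\ell_k/2}\big(\sigma_ue^{uD}+C_u\big).
\]
\end{lemma}

\begin{proof}
We have $D(x,z)=\max\{M(x)-R_0+(J+1)\ell_{k+1}(z),\,J\ell_{k+1}(z)\}$. By \eqref{eq:jensen}, $Pe^{uD}\le e^{uD-u\ell_k}+Be^{u(J-1)\ell_k}$. Since $\ell_k\ge1$ and $J\ell_k\le D$,
\[
e^{u\ell_k/2}Pe^{uD}\le e^{-u/2}e^{uD}+B\big(e^{uD}\big)^{1-1/(2J)} .
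\]
The last term is sublinear in $e^{uD}$, so the claim holds with $\sigma_u=e^{-u/4}$.
\end{proof}

\subsection{Two coupling estimates}

Call the times $k-\tau+1,\dots,k$ in Algorithm \ref{alg:exchange} \emph{fresh}, and put $\Omega:=\sum_{j\text{ fresh}}\ell'_j$. Then $1\le\tau\le\Omega$.

\begin{lemma}\label{lem:couple}
There is $u_0\in(0,1/(2J+2)]$, depending only on $(\kappa,B,\varpi)$, such that the following hold for $0<u\le u_0$.
\begin{enumerate}
\item[(a)] Two chains with kernels $P_j$, started at time $k$ from $z$ and $\tilde z$, can be coupled so that they agree from time $k+m$ onwards, except with probability at most $e^{u(\ell_k(z)+\ell_k(\tilde z)-m)}$.
\item[(b)] $\E_x[e^{u\Omega}]+\E_x[e^{uD(x')}]\le Ce^{uM(x)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat $u=u_0$. Smaller $u$ follow in (a) because a probability is at most one, and in (b) by Jensen's inequality.

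(a) Couple the chains $z_j,\tilde z_j$ maximally at each step. Put $l_j=\ell_j(z_j)+\ell_j(\tilde z_j)$ and $N_j=\mathbf 1\{z_j\ne\tilde z_j\}e^{u_0(l_j+j-k)}$. Let $\mathsf p$ be the conditional probability of meeting at the next step. By H\"older's inequality with exponents $(2,4,4)$ and \eqref{eq:jensen}, the conditional mean of $N_{j+1}$ is at most
\[
N_j\,(1-\mathsf p)^{1/2}\exp\big\{u_0[1+2\log B-(1-\kappa)l_j]\big\}.
\]
If $l_j>R:=(1+2\log B)/(1-\kappa)$, the factor multiplying $N_j$ is at most one. Otherwise $\mathsf p\ge\varpi(R)$, and the factor is at most one provided $u_0$ is small. Thus $N_j$ is a supermartingale, which gives (a).

(b) For $j=k,\dots,0$ put
\[
N_j=\mathbf 1\{j\text{ fresh}\}\exp\Big\{u_0\Big[J\ell'_j+\sum_{i=j}^k(\ell'_i+R_0+1)-\sum_{i=j+1}^k\frac{\ell_{i-1}+\ell_i}{2}\Big]\Big\}.
\]
Let $\mathsf p$ now be the probability of merging in iteration $j$ of the loop, and let $R_1=R_0+1+(J+1)\log(2B)$. Given the draws made before that iteration, the mean of $N_{j-1}$ is at most
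\[
N_j\,(1-\mathsf p)\exp\big\{u_0[R_1-\ell'_j-(\ell_{j-1}+\ell_j)/2]\big\}.
\]
If one of $\ell'_j,\ell_{j-1},\ell_j$ exceeds $2R_1$, the factor multiplying $N_j$ is at most one. Otherwise $\mathsf p\ge\varpi(2R_1)/2$, and again the factor is at most one for small $u_0$. Hence
\[
\E_x[N_j\,|\,x'_k]\le N_k=e^{u_0[(J+1)\ell'_k+R_0+1]}.
\]
Multiply by $e^{u_0J\ell'_k}$ and integrate over $x'_k$, using $u_0(2J+1)\le1$. With
\[
T_j:=J\ell'_k+\sum_{i=j}^k(\ell'_i-\ell_i+R_0),
\]
this gives $\E_x[\mathbf 1\{j\text{ fresh}\}e^{u_0T_j}]\le Ce^{-u_0(k-j+1)}$. Summing over $j$, the variable $T:=\max_{j\text{ fresh}}T_j$ satisfies $\E_x[e^{u_0T}]\le C$.

For every $j$ we have $\sum_{i=j}^k(\ell_i-R_0)\le M(x)$, and $\ell'_i=\ell_i$ when $i$ is not fresh. It follows that $\Omega\le M(x)+T$ and $D(x')\le M(x)+\max\{T,J\ell'_k\}$, which proves (b).
\end{proof}

We now fix the remaining constants. Let $c=u_0/2$ and $\sigma=\max\{\sigma_c,\sigma_{2c}\}$, and choose $\theta\in(0,c/2]$ with $B^\theta\sigma<1$. Define functions of a path $x_{0:k}$ by
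\[
U:=e^{cD},\qquad V:=U^2,\qquad \Psi:=e^{-c\ell_k/2}V,\qquad G:=e^{\theta\ell_k}.
\]
Then $1\le G\le V$ and $P_0(V)\le B$. Lemma \ref{lem:drift} and \eqref{eq:jensen} give
\begin{equation}\label{eq:Pdrift}
PU\le\sigma U+C,\qquad PV\le e^{-c\ell_k}(\sigma V+C)\le C\Psi,\qquad PG\le B^\theta G^\kappa .
\end{equation}

\subsection{One exchange step}

Let $H=\ell_k+\ell'_k$, so that $H\le D(x)+\Omega$. By \eqref{eq:between} and Assumption \ref{ass:accuracy},
\begin{equation}\label{eq:crude}
|\log w|\le|\log r|\le\varepsilon H,
\end{equation}
and
\[
|\log\varrho|\le2\delta\Big(\Omega+\sum_{j=k-\tau}^k\ell_j\Big)\le2\delta\{\Omega+M(x)+R_0(\tau+1)\}\le C\delta\{D(x)+\Omega\}.
\]
Use \eqref{eq:product} if $\delta\le1$, and \eqref{eq:crude} otherwise. In both cases $|\log w|\le C\eta(D(x)+\Omega)^2$. For $\varepsilon\le c/4$ it follows that
$|w-1|\le|\log w|\,e^{\varepsilon H}\le C\eta\,e^{c(D(x)+\Omega)/2}$. By Lemma \ref{lem:couple}(b),
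\begin{equation}\label{eq:w2}
\E_x[(w-1)^2]\le C\eta^2V(x).
\end{equation}

Next, for $q\in\{1,2\}$, averaging over line 8 of Algorithm \ref{alg:exchange} gives
\begin{equation}\label{eq:split}
\E_x[w^q\Phi(\check x)]=\Phi(x)+\E_x[\Delta\,\Phi(x)+\Delta'\Phi(x')],
\end{equation}
where $\Delta=w^q\min\{1,r/w\}-1$ and $\Delta'=w^q(1-r/w)^+$. By \eqref{eq:crude}, for $\varepsilon\le\theta(1-\kappa)/8$,
\begin{equation}\label{eq:Delta}
\max\{|\Delta|,\Delta'\}\le4\varepsilon He^{2\varepsilon H}\le C\varepsilon\,e^{\theta(1-\kappa)H/2}.
\end{equation}
We have $\theta(1-\kappa)\le c/2$, $\E_x[e^{\ell'_k}]\le B$ and $\E_x[V(x')]\le Ce^{2cM(x)}=Ce^{-2cJ\ell_k}V(x)$. Hence
\begin{equation}\label{eq:key}
\E_x\big[|\Delta|^i\Psi(x)+(\Delta')^i\Psi(x')\big]\le C\varepsilon^iV(x),\qquad i=1,2 .
\end{equation}

We record four consequences, with $\kappa'=(1+\kappa)/2$:
\begin{align}
KPV&\le(\sigma+C\varepsilon)V+C,\label{eq:D1}\\
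\E_x\big[w^2(PG\cdot PV)(\check x)\big]&\le(B^\theta\sigma+C\varepsilon)V(x)+C,\label{eq:D2}\\
KPG&\le(B^\theta+C\varepsilon)G^{\kappa'},\label{eq:D3}\\
\E_x[1/w]&\le B^\varepsilon G(x)^{\varepsilon/\theta}.\label{eq:D4}
\end{align}
The first two follow from \eqref{eq:split}, \eqref{eq:key} and \eqref{eq:Pdrift}, since $PG\cdot PV\le B^\theta e^{-c\ell_k/2}(\sigma V+C)\le C\Psi$. The third follows from \eqref{eq:split}, \eqref{eq:Delta} and $PG\le B^\theta G^\kappa$. The fourth follows from \eqref{eq:crude}.

\subsection{Forgetting}

For a function $\varphi$ on $\X^{k+1}$, let $\|\varphi\|$ be the least number $A$ such that
\begin{equation}\label{eq:norm}
|\varphi|\le AU\qquad\text{and}\qquad|\varphi(x)-\varphi(\tilde x)|\le Ae^{-cs}\{V(x)+V(\tilde x)\}
\end{equation}
whenever the last $s\ge1$ coordinates of $x$ and $\tilde x$ agree. Weighting a coupling distance by a Lyapunov function in this way is in the spirit of \cite{hms}.

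\begin{lemma}\label{lem:norm}
Let $\|\varphi\|\le1$. Then
\begin{enumerate}
\item[(a)] $\|P\varphi\|\le C$, and for each $m\ge0$ there is a number $\bar\varphi$ with $\|P^m\varphi-\bar\varphi\|\le Ce^{-m/C}$;
\item[(b)] $\|K1-1\|\le C\eta$ and $\|KP\varphi-P\varphi\|\le C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Iterating \eqref{eq:Pdrift} gives $P^mU\le\sigma^mU+C$ and $P^mV\le CV$. Paths whose last $s\ge1$ coordinates agree can be given identical extensions, so
\begin{equation}\label{eq:extend}
|P^m\varphi(x)-P^m\varphi(\tilde x)|\le e^{-c(s+m)}\{P^mV(x)+P^mV(\tilde x)\}.
\end{equation}
This proves $\|P\varphi\|\le C$. It also gives the second inequality in \eqref{eq:norm} for $P^m\varphi$, with $A=Ce^{-cm}$.

For the first inequality, choose $x^\circ\in\X^{k+1}$ with $V(x^\circ)\le C$. Such a path exists because $P_0(P^kV)\le C$. Put $\bar\varphi=P^m\varphi(x^\circ)$. By Lemma \ref{lem:couple}(a) with $u=2c$, the $m$-step extensions of $x$ and $x^\circ$ can be coupled to agree in their last $\lfloor m/2\rfloor+1$ coordinates, except with probability at most $Ce^{-cm}V(x)$. Use the second inequality in \eqref{eq:norm} when they agree. When they do not, use the first together with the Cauchy--Schwarz inequality. The result is $|P^m\varphi-\bar\varphi|\le Ce^{-cm/2}V$. We also have $|P^m\varphi-\bar\varphi|\le\sigma^mU+C$. Therefore
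\[
|P^m\varphi-\bar\varphi|\le\sigma^mU+C\min\{1,e^{-cm/2}U^2\}\le(\sigma^m+Ce^{-cm/4})U .
\]

(b) Let $\Phi=P\varphi$, so that $\Phi^2\le PV\le C\Psi$. Both functions in (b) have the form $\E_x[\Xi]$. For the first, take $\Xi=w-1$ and $\iota=\eta$. For the second, take $\Xi=\Delta\Phi(x)+\Delta'\Phi(x')$ with $q=1$, and $\iota=\varepsilon$. By \eqref{eq:w2} and \eqref{eq:key}, $\E_x[\Xi^2]\le C\iota^2V(x)$ in both cases. This gives the first inequality in \eqref{eq:norm} with $A=C\iota$.

Suppose that the last $s$ coordinates of $x$ and $\tilde x$ agree. Run Algorithm \ref{alg:exchange} on both inputs with the same random numbers. The iterations $j\ge k-s+2$ read only the common coordinates, so the event $\{\tau<s\}$ is the same in the two runs. On this event the runs have the same $r,\varrho,w,\Delta,\Delta'$, and the companions $x',\tilde x'$ agree in their last $s$ coordinates. In the first case, $\Xi=\tilde\Xi$ on this event. In the second, \eqref{eq:extend} with $m=1$ gives
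\[
|\Xi-\tilde\Xi|\le Ce^{-cs}\big[|\Delta|\{\Psi(x)+\Psi(\tilde x)\}+\Delta'\{\Psi(x')+\Psi(\tilde x')\}\big].
\]
By \eqref{eq:key}, applied to each run, the contribution of $\{\tau<s\}$ is at most $C\varepsilon e^{-cs}\{V(x)+V(\tilde x)\}$.

On the complement, Lemma \ref{lem:couple}(b) gives $\mathbb P_x(\tau\ge s)\le Ce^{-2cs}V(x)$. The Cauchy--Schwarz inequality then gives $\E_x[|\Xi|\mathbf 1\{\tau\ge s\}]\le C\iota e^{-cs}V(x)$, and likewise for $\tilde x$. This proves the second inequality in \eqref{eq:norm}.
\end{proof}

Define probability measures on paths by $\pi_0=P_0$ and $\pi_{k+1}(\varphi)=\pi_k(KP\varphi)/\bar w_k$, where $\bar w_k=\pi_k(K1)$. By \eqref{eq:w2} and \eqref{eq:D1}, for a fixed constant $C_1$,
\[
|\bar w_k-1|\le C_1\eta\,\pi_k(V)^{1/2},\qquad \bar w_k\,\pi_{k+1}(V)\le(\sigma+C_1\varepsilon)\pi_k(V)+C_1 .
\]
For small $\varepsilon_\star$, induction gives $\pi_k(V)\le\max\{B,2C_1/(1-\sigma)\}$ for all $k$. Thus
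\begin{equation}\label{eq:pi}
\pi_k(V)\le C,\qquad|\bar w_k-1|\le C\eta\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:h}
Fix $1\le m\le t+1$. Define $E_m=0$ and $1+E_k=KP(1+E_{k+1})/\bar w_k$ for $0\le k<m$. Then $\pi_k(E_k)=0$ and $\|E_k\|\le C\eta$.
\end{lemma}

\begin{proof}
The first claim follows by backward induction from the definition of $\pi_{k+1}$. Write $E_k=PE_{k+1}+F_k$, where
\[
\bar w_kF_k=(K1-1)+(KP-P)E_{k+1}+(1-\bar w_k)(1+PE_{k+1}).
\]
By Lemma \ref{lem:norm} and \eqref{eq:pi}, $\|F_k\|\le C\eta+C\varepsilon\|E_{k+1}\|$. Since $E_k=\sum_{j=k}^{m-1}P^{j-k}F_j$, Lemma \ref{lem:norm}(a) provides a number $\bar E$ with $\|E_k-\bar E\|\le C\max_{j\ge k}\|F_j\|$. Moreover, $|\bar E|=|\pi_k(E_k-\bar E)|\le C\|E_k-\bar E\|$. Hence, for a fixed constant $C_2$,
\[
\|E_k\|\le C_2\eta+C_2\varepsilon\max_{j>k}\|E_j\| .
\]
If $C_2\varepsilon_\star\le1/2$, backward induction gives $\|E_k\|\le2C_2\eta$.
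\end{proof}

\subsection{The particle system}

Let $\mathscr G_k$ be generated by all variables up to and including the exchange steps at time $k$, and let $\mathscr G_{-1}$ be trivial. Write $\langle w^q\Phi\rangle_k=\frac1n\sum_i(W_k^i)^q\Phi(\check\xi_k^i)$. With multinomial resampling, the triples $(\xi_k^i,W_k^i,\check\xi_k^i)$ are independent and identically distributed given $\mathscr G_{k-1}$. The conditional law $\Pi_k$ of $\xi_k^i$ satisfies
\[
\Pi_0=P_0,\qquad\Pi_{k+1}(\varphi)=\langle wP\varphi\rangle_k/\langle w\rangle_k .
\]
Put
\[
\zeta_k:=\prod_{j<k}\frac{\langle w\rangle_j}{\bar w_j},\qquad\Theta_k:=\Pi_k(G)\,\Pi_k(V).
\]
Since $1\le G\le V$, we have $1\le\Pi_k(V)\le\Theta_k$, $\Pi_k(G)\le\Theta_k^{1/2}$ and $\Theta_0\le B^2$. By conditional independence and \eqref{eq:D1}--\eqref{eq:D3},
\begin{align*}
\E\big[\langle w\rangle_k^2\,\Theta_{k+1}\,\big|\,\mathscr G_{k-1}\big]
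&=\Big(1-\frac1n\Big)\Pi_k(KPG)\,\Pi_k(KPV)+\frac1n\int\Pi_k(dx)\,\E_x\big[w^2(PG\cdot PV)(\check x)\big]\\
&\le(B^\theta\sigma+C\varepsilon)\Theta_k+C\Theta_k^{1/2}.
\end{align*}
Fix $\sigma'\in(B^\theta\sigma,1)$. By \eqref{eq:pi}, for small $\varepsilon_\star$,
\[
\E[\zeta_{k+1}^2\Theta_{k+1}]\le\sigma'\E[\zeta_k^2\Theta_k]+C\,\E[\zeta_k^2].
\]
All these expectations are finite, by induction. Summing over $k$ and using $\zeta_0=1$,
\begin{equation}\label{eq:sum}
\sum_{k<m}\E[\zeta_k^2\Theta_k]\le C\sum_{k<m}\E[\zeta_k^2].
\end{equation}

Now fix $m$ and take $E_k$ from Lemma \ref{lem:h}. The variables $\mathcal M_k=\zeta_k\Pi_k(1+E_k)$ satisfy
\[
\mathcal M_{k+1}=\zeta_k\,\langle w(1+PE_{k+1})\rangle_k/\bar w_k .
\]
They therefore form a martingale with respect to $(\mathscr G_{k-1})$, with $\mathcal M_0=1$ and $\mathcal M_m=\zeta_m$. By Lemma \ref{lem:h} and \eqref{eq:Pdrift}, $(PE_{k+1})^2\le C\eta^2\Psi$. With \eqref{eq:w2}, \eqref{eq:split} and \eqref{eq:key}, this gives
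\[
\E_x\big[\{w(1+PE_{k+1}(\check x))-1\}^2\big]\le2\E_x[(w-1)^2]+C\eta^2\E_x[w^2\Psi(\check x)]\le C\eta^2V(x).
\]
Thus $\Var(\mathcal M_{k+1}\,|\,\mathscr G_{k-1})\le C\eta^2\zeta_k^2\Theta_k/n$. Adding the variances of the increments and using \eqref{eq:sum},
\[
\E[\zeta_m^2]\le1+\frac{C\eta^2}{n}\sum_{k<m}\E[\zeta_k^2].
\]
The constant does not depend on $m$, so induction gives $\E[\zeta_m^2]\le(1+C\eta^2/n)^m$. The estimate $\widehat Z$ is a deterministic multiple of $\zeta_{t+1}$, which has mean one. By Theorem \ref{thm:unbiased}, $\widehat Z/Z=\zeta_{t+1}$, and \eqref{eq:main} follows.

It remains to bound $\E[\tau]$. Since $1/\langle w\rangle_k\le\langle w^{-1}\rangle_k$,
\[
\Theta_{k+1}\le\langle w^{-1}\rangle_k^2\,\langle wPG\rangle_k\,\langle wPV\rangle_k .
\]
Take $\varepsilon_\star$ so small that $2\varepsilon/\theta+\kappa'\le1$. H\"older's and Jensen's inequalities, with \eqref{eq:D1}, \eqref{eq:D3} and \eqref{eq:D4}, give
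\[
\E\big[\Theta_{k+1}^{1/4}\,\big|\,\mathscr G_{k-1}\big]^4
\le B^{2\varepsilon}(B^\theta+C\varepsilon)\,\Pi_k(G)\,\{(\sigma+C\varepsilon)\Pi_k(V)+C\}\le\sigma'\Theta_k+C
\]
for small $\varepsilon_\star$. Hence $\sup_k\E[\Theta_k^{1/4}]\le C$. By Lemma \ref{lem:couple}(b), $\E_x[\tau]\le C\,\E_x[e^{c\Omega/2}]\le CV(x)^{1/4}$. For a call made at time $k$, therefore, $\E[\tau]\le C\,\E[\Pi_k(V)^{1/4}]\le C$. \qed

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

Here $C$ depends only on $\Lambda$ and $d_x$, and we assume $\chi\le1$. Use the coordinates $z_k=\boldsymbol\Sigma_k^{-1/2}(x_k-m_k)$, and put $\ell_k=1+|z_k|^2/(16\Lambda^2)$. We verify Assumptions \ref{ass:stable} and \ref{ass:accuracy}.

Under the smoothing law of the linear model, let $\mathbf F=\E[z_kz_{k-1}^T]$. The covariance of $(z_{k-1},z_k)$ has smallest eigenvalue $1-\|\mathbf F\|$, and by hypothesis this is at least $\Lambda^{-2}$. Let $\bar P_k$ be the twisted kernel of the linear model. The kernels $\bar P_k$ and $L_k$ are the two conditional laws of this Gaussian pair. In the $z$ coordinates they are
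\[
\mathcal N(\mathbf Fz_{k-1},\mathbf I-\mathbf F\mathbf F^T)\qquad\text{and}\qquad\mathcal N(\mathbf F^Tz_k,\mathbf I-\mathbf F^T\mathbf F).
\]
Both covariances lie between $\Lambda^{-2}\mathbf I$ and $\mathbf I$.

Write $x=x_{k-1}$ and $\bar P_k(x,\cdot)=\mathcal N(\bar m(x),\mathbf S)$, and put $v=\mathbf Q_{k-1}^{-1}\{c_{k-1}(x)-\bar c_{k-1}(x)\}$. Then
\[
\log\frac{f_k(x_k\,|\,x)}{\bar f_k(x_k\,|\,x)}=v^T\{x_k-\bar c_{k-1}(x)\}-\tfrac12v^T\mathbf Q_{k-1}v .
\]
Consequently $P_k(x,\cdot)=\mathcal N(\bar m(x)+\mathbf Sv,\mathbf S)$ and
\[
\log\frac{\beta_{k-1}(x)}{\bar\beta_{k-1}(x)}=v^T\{\bar m(x)-\bar c_{k-1}(x)\}+\tfrac12v^T(\mathbf S-\mathbf Q_{k-1})v .
\]
By \eqref{eq:chi}, $|v|\le C\chi(1+|z_{k-1}|)/(1+e_{k-1})$. Also,
\[
|x_k-\bar c_{k-1}(x)|\le e_{k-1}+C(|z_{k-1}|+|z_k|),\qquad|\bar m(x)-\bar c_{k-1}(x)|\le e_{k-1}+C|z_{k-1}| .
\]
Thus $|\log(f_k/\bar f_k)|\le C\chi(\ell_{k-1}+\ell_k)$ and $|\log(\beta_k/\bar\beta_k)|\le C\chi\ell_k$. The same calculation for the observation density, using $|y_k-\bar h_k(x_k)|\le e_k+C|z_k|$, gives $|\log(g_k/\bar g_k)|\le C\chi\ell_k$. Since \eqref{eq:kalman} is exact for the linear model,
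\[
b_k=\frac{g_k\beta_k}{\bar g_k\bar\beta_k},\qquad a_0=1,\qquad a_k\propto\frac{g_{k-1}f_k}{\bar g_{k-1}\bar f_k}.
\]
So Assumption \ref{ass:accuracy} holds with $\delta=\varepsilon=C\chi$ and $\bar b_k=1$. Take $\chi_\star$ small enough that $\varepsilon\le1$.

Let $\kappa=1-1/(2\Lambda^2)$. For small $\chi_\star$, one step of either $P_k$ or $L_k$ takes $z$ to a point $z^+$ with $|z^+|\le\kappa|z|+1+|N|$, where $N$ is centred Gaussian with covariance at most $\mathbf I$. By convexity, $|z^+|^2\le\kappa|z|^2+4\Lambda^2(1+|N|^2)$. Since $\E[e^{|N|^2/4}]\le2^{d_x/2}$, both drift inequalities in Assumption \ref{ass:stable}(i) hold. The two moment bounds hold because $P_0=\mathcal N(m_0,\boldsymbol\Sigma_0)$, $\nu_k\propto b_k\mathcal N(m_k,\boldsymbol\Sigma_k)$ and $e^{-\ell_k}\le b_k\le e^{\ell_k}$. Assumption \ref{ass:stable}(ii) holds because, on sublevel sets of the $\ell_k$, the Gaussians being compared have bounded means and a common covariance of at least $\Lambda^{-2}\mathbf I$. The resulting $(\kappa,B,\varpi)$ do not depend on $\chi$, so Theorem \ref{thm:variance} applies for small $\chi_\star$ and gives the variance bound.

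To sample $\nu_k$, propose from the Gaussian density proportional to $e^{\ell_k}\mathcal N(m_k,\boldsymbol\Sigma_k)$ and accept with probability $b_ke^{-\ell_k}\in[e^{-2\ell_k},1]$. The mean acceptance probability is at least $1/C$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We adapt an argument for decision trees due to O'Donnell and Servedio \cite{os}. In \eqref{eq:family} we have $\beta_k=\lambda_k=1$, the distribution $\nu_k$ has density $g_k$, and $P_k$ has density $f_k$. Only $f_k$, $a_k$ and $P_k$ depend on $\omega$. Any call can be simulated by reading at most one sign: to draw from $f_k$, choose $i$ uniformly, read $\omega_{k,i}$, and then draw $s$. The marginal likelihood is
\[
Z=\prod_{k=0}^t\Big(1+\frac{\tilde\delta\tilde\varepsilon}{m}\sum_{i=1}^m\omega_{k,i}\Big).
\]
Let $v=\max_\omega\Var(\widetilde Z/Z)$, which we may assume finite. Take the signs independent and uniform. Then $\E[\widetilde Z]=1$ and
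\[
\E[\widetilde Z^2]\le(1+v)\E[Z^2]=(1+v)\big(1+\tilde\delta^2\tilde\varepsilon^2/m\big)^{t+1}.
\]

Let $S$ be the sum of the signs $\omega_{k,i}$ over the distinct positions $(k,i)$ that are read. Each newly read sign is uniform given the past, so $S$ is a simple random walk stopped at a bounded stopping time. Hence $\E[S]=0$ and $\E[S^2]\le N$. For fixed internal randomness, flipping an unread sign changes neither the output nor the set of positions read. Unread signs therefore contribute nothing to $\E[\widetilde Z\omega_{k,i}]$, and lack of bias gives
\[
\E[\widetilde ZS]=\sum_{k,i}\E[\widetilde Z\omega_{k,i}]=\sum_{k,i}\E[Z\omega_{k,i}]=(t+1)\tilde\delta\tilde\varepsilon .
\]
By the Cauchy--Schwarz inequality, $(t+1)^2\tilde\delta^2\tilde\varepsilon^2=\E[(\widetilde Z-1)S]^2\le N(\E[\widetilde Z^2]-1)$. Therefore
\[
1+v\ge\Big(1+\frac{(t+1)^2\tilde\delta^2\tilde\varepsilon^2}{N}\Big)\Big(1+\frac{\tilde\delta^2\tilde\varepsilon^2}{m}\Big)^{-(t+1)},
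\]
which gives the stated bound for all large $m$. \qed

\begin{thebibliography}{99}

\bibitem{ala} J. Ala-Luhtala, N. Whiteley, K. Heine, and R. Pich\'e, ``An introduction to twisted particle filters and parameter estimation in non-linear state-space models,'' \emph{IEEE Trans. Signal Process.}, vol. 64, no. 18, pp. 4875--4890, 2016.

\bibitem{pmcmc} C. Andrieu, A. Doucet, and R. Holenstein, ``Particle Markov chain Monte Carlo methods,'' \emph{J. R. Stat. Soc. B}, vol. 72, no. 3, pp. 269--342, 2010.

\bibitem{wl} N. Whiteley and A. Lee, ``Twisted particle filters,'' \emph{Ann. Statist.}, vol. 42, no. 1, pp. 115--141, 2014.

\bibitem{gjl} P. Guarniero, A. M. Johansen, and A. Lee, ``The iterated auxiliary particle filter,'' \emph{J. Amer. Statist. Assoc.}, vol. 112, no. 520, pp. 1636--1647, 2017.

\bibitem{heng} J. Heng, A. N. Bishop, G. Deligiannidis, and A. Doucet, ``Controlled sequential Monte Carlo,'' \emph{Ann. Statist.}, vol. 48, no. 5, pp. 2904--2929, 2020.

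\bibitem{luwang} J. Lu and Y. Wang, ``Guidance for twisted particle filter: a continuous-time perspective,'' arXiv:2409.02399, 2024.

\bibitem{lhv} F. Lindsten, J. Helske, and M. Vihola, ``Graphical model inference: sequential Monte Carlo meets deterministic approximations,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2018.

\bibitem{ning} N. Ning, ``Twisted block particle filters: a local particle-system change of measure for high-dimensional state-space models,'' arXiv:2611.28848, 2026.

\bibitem{zhulu} Y. Zhu and Y. Lu, ``On the power of (approximate) reward models for inference-time scaling,'' arXiv:2602.01381, 2026.

\bibitem{douc} R. Douc, O. Capp\'e, and E. Moulines, ``Comparison of resampling schemes for particle filtering,'' in \emph{Proc. 4th Int. Symp. Image and Signal Processing and Analysis}, 2005.

\bibitem{opw} M. Opper, U. Paquet, and O. Winther, ``Perturbative corrections for approximate inference in Gaussian latent variable models,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.

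\bibitem{ku} N. Kallus and M. Uehara, ``Double reinforcement learning for efficient off-policy evaluation in Markov decision processes,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.

\bibitem{kls} S. J. Koopman, A. Lucas, and M. Scharth, ``Numerically accelerated importance sampling for nonlinear non-Gaussian state-space models,'' \emph{J. Bus. Econ. Statist.}, vol. 33, no. 1, 2015.

\bibitem{glm} J. Goodman, K. K. Lin, and M. Morzfeld, ``Small-noise analysis and symmetrization of implicit Monte Carlo samplers,'' \emph{Comm. Pure Appl. Math.}, vol. 69, no. 10, 2016.

\bibitem{lahiri} D. B. Lahiri, ``A method of sample selection providing unbiased ratio estimates,'' \emph{Bull. Int. Statist. Inst.}, vol. 33, 1951.

\bibitem{vg} E. Veach and L. J. Guibas, ``Optimally combining sampling techniques for Monte Carlo rendering,'' in \emph{Proc. SIGGRAPH}, 1995.

\bibitem{dbs} A. Doucet, M. Briers, and S. S\'en\'ecal, ``Efficient block sampling strategies for sequential Monte Carlo methods,'' \emph{J. Comput. Graph. Statist.}, vol. 15, no. 3, pp. 693--711, 2006.

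\bibitem{lsv} A. Lee, S. S. Singh, and M. Vihola, ``Coupled conditional backward sampling particle filter,'' \emph{Ann. Statist.}, vol. 48, no. 5, 2020.

\bibitem{gl} M. Gerber and A. Lee, Discussion of ``Unbiased Markov chain Monte Carlo methods with couplings'' by P. E. Jacob, J. O'Leary and Y. F. Atchad\'e, \emph{J. R. Stat. Soc. B}, vol. 82, no. 3, 2020.

\bibitem{wkj} N. Whiteley, N. Kantas, and A. Jasra, ``Linear variance bounds for particle approximations of time-homogeneous Feynman--Kac formulae,'' \emph{Stochastic Process. Appl.}, vol. 122, no. 4, 2012.

\bibitem{hms} M. Hairer, J. C. Mattingly, and M. Scheutzow, ``Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations,'' \emph{Probab. Theory Related Fields}, vol. 149, 2011.

\bibitem{os} R. O'Donnell and R. A. Servedio, ``Learning monotone decision trees in polynomial time,'' \emph{SIAM J. Comput.}, vol. 37, no. 3, 2007.

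\end{thebibliography}

\end{document}
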